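# Cycling of the infeasible active set method on fourth order obstacle problems: a sharp threshold for a beam with one contact point

Claude

*Autonomous unpublished manuscript*

**Key words:** Primal-dual active set method, obstacle problem, biharmonic operator, cycling.
**AMS Subject Classification:** 90C20, 90C33, 65K15.

**Abstract**

We study the infeasible active set method of Kunisch and Rendl on the finite difference obstacle problem for a clamped beam. The data are smooth, the effective load presses the beam towards the obstacle, and the solution has one nondegenerate contact point. An explicit number $\Lambda$ decides the behaviour near that point. If $\Lambda<1$, the method terminates from every interval of nodes in a mesh-independent neighbourhood. If $\Lambda>1$, it cycles from every such interval that is not centred within $O(h)$ of the contact point. For an open and dense subset of the data with $\Lambda>1$, it cycles from both standard starting sets on every sufficiently fine mesh. These cycles have length at least $c/h$, and the error stays above a constant independent of $h$. For the 13-point discretization of the clamped square plate we prove cycling on all fine meshes for an open set of configurations of three point obstacles.

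## 1 Introduction

We consider the obstacle problem for a clamped beam,

$$(P)\qquad \min\ \frac12\int_0^1 (u'')^2\,dt-\int_0^1 fu\,dt\quad\text{over } u\in H_0^2(0,1),\ u\le\psi .$$

The data are taken from the set

$$\mathcal D:=\{(f,\psi)\in C^1[0,1]\times C^5[0,1]:\ \psi(0)>0,\ \psi(1)>0,\ p:=f-\psi''''>0\text{ on }[0,1]\}.$$

Finite differences turn (P) into a strictly convex quadratic problem with simple bounds, whose matrix is not an M-matrix. We ask whether the infeasible (primal-dual) active set method solves it.

Kunisch and Rendl [11] proved finite termination of this method under conditions that require a nearly diagonal matrix. Their main application, the biharmonic obstacle problem, is not covered by these conditions. They nevertheless observed convergence, and needed few iterations per level when starting from a coarser grid. The method is now routinely used for problems of fourth order, see [2, 5, 13]. Hintermüller, Ito and Kunisch [8] identified it as a semismooth Newton method. They obtained local convergence, and global convergence for M-matrices and their small perturbations. Papadopoulos and Hintermüller [12] showed that on second order obstacle problems the active set peels off layer by layer, which makes the method slow on fine meshes.

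Cycles are known for specially chosen small problems. Ben Gharbia and Gilbert [1] give examples with P-matrices, and Curtis, Han and Robinson [4] give one with a positive definite matrix of order three. Closest to our setting is an example of Han and Curtis [7] from trend filtering, where the bounds are two-sided. Safeguards are developed in [4, 9, 10]. These examples leave open whether the unmodified method can fail on a fixed smooth obstacle problem as the mesh is refined.

We show that it does, and identify the reason. Let $u^*$ solve (P) and put $w^*:=\psi-u^*$. We say that the data have a *regular point contact* if

- $w^*$ vanishes at exactly one point $\xi^*$,
- $\kappa:=(w^*)''(\xi^*)>0$, and
- the contact force $P$, which is the jump of $(w^*)'''$ at $\xi^*$, is positive.

For such data we define

$$\Lambda:=\frac{\xi^*(1-\xi^*)\,P}{4\kappa}. \tag{1}$$

Suppose that a single node is active and that it is misplaced. The beam then penetrates the obstacle on one side of this node. The method activates the penetrated interval and peels it from both ends until one node is left. Near $\xi^*$ this multiplies the misplacement by $-\Lambda$, up to rounding and terms of higher order.

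For data in $\mathcal D$ with a regular point contact, we prove that $\Lambda=1$ is the threshold for mesh-independent local termination (Theorem 3.7). Above the threshold, the method generically fails from both standard starting sets, and none of its iterates approximates $u^*$ (Theorem 3.8). This happens in the simplest examples. With a constant load $691.2<f<1152$ and a slightly tilted straight obstacle at height one, the method started with all nodes active cycles on every fine mesh. To our knowledge these are the first such results for fixed smooth data in a one-sided obstacle problem.

Section 2 describes the algorithm and Section 3 contains the analysis. Section 4 gives examples and treats the square plate with point obstacles.

**Notation:** We put $N:=\{1,\dots,n\}$, $h:=1/(n+1)$ and $t_i:=ih$. An *interval* of nodes is a nonempty set $[a:b]:=\{a,\dots,b\}\subseteq N$. We write $\delta^2w_i:=w_{i-1}-2w_i+w_{i+1}$ and $\delta^4:=\delta^2\delta^2$. The *mirror image* of a statement is obtained by the reflection $t\mapsto1-t$. Constants may depend on the data, but not on $h$.

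## 2 The Algorithm

Let $(Qu)_i:=h^{-4}\delta^4u_i$ for $i\in N$, with the clamped conditions

$$u_0=u_{n+1}=0,\qquad u_{-1}=u_1,\qquad u_{n+2}=u_n.$$

The matrix $Q$ is symmetric positive definite. With $f_i:=f(t_i)$ and $\psi_i:=\psi(t_i)$, the discrete problem is to minimize $\frac12u^TQu-f^Tu$ subject to $u\le\psi$.

For $A\subseteq N$, let $(u,s)$ be the solution of

$$Qu+s=f,\qquad u_i=\psi_i\ \ (i\in A),\qquad s_i=0\ \ (i\notin A),$$

and call $w:=\psi-u$ the *gap*. The algorithm of [11] stops if $w\ge0$ and $s\ge0$ on $N$. Otherwise it continues with

$$A^+:=\{i\in N:\ w_i<0\text{ or }s_i>0\}.$$

The standard starting sets are $N$ and $\emptyset$. We assume exact arithmetic.

We extend $\psi$ to a $C^5$ function on a larger interval, so that $w_i$ is defined for $-1\le i\le n+2$. Then

$$s_i=p_i+h^{-4}\delta^4w_i,\qquad p_i:=f_i-h^{-4}\delta^4\psi_i=p(t_i)+O(h). \tag{2}$$

Throughout, $h$ is so small that all $p_i$ are positive. The following fact is standard, see [14].

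**Lemma 2.1** *Let $i\notin A$, let $(w,s)$ belong to $A$, and let $(\tilde w,\tilde s)$ belong to $A\cup\{i\}$. Then $w_i$ and $\tilde s_i$ have opposite signs, or both vanish.*

*Proof.* The vector $y=\tilde w-w$ satisfies $Qy=\tilde s-s$, and hence $y^TQy=-w_i\tilde s_i$. If $y\neq0$ this number is positive. If $y=0$, then $w_i=\tilde s_i=0$. ∎

## 3 Convergence Analysis

### 3.1 The Limit Map

Let $w^0$ be the gap of the continuous problem without the constraint, so that $(w^0)''''=-p$. With $w=w^0$ we define

$$\ell:=t^2w''-4tw'+6w,\qquad r:=(1-t)^2w''+4(1-t)w'+6w. \tag{3}$$

Then $\ell'=t^2w'''-2tw''+2w'$, and

$$\ell''=-t^2p,\qquad r''=-(1-t)^2p.$$

In particular

$$\ell(t)=6\psi(0)+2\psi'(0)t-\int_0^tp(\sigma)\sigma^2(t-\sigma)\,d\sigma. \tag{4}$$

Both functions are concave, with $\ell(0)>0$ and $r(1)>0$. Hence $\ell/t$ is strictly decreasing and $r/(1-t)$ is strictly increasing. We put

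$$\alpha:=\max\{t\in[0,1]:\ell(t)\ge0\},\qquad \beta:=\min\{t\in[0,1]:r(t)\ge0\},\qquad W:=[\beta,\alpha]\cap(0,1).$$

The numbers $\alpha$ and $\beta$ depend continuously on the data. On $W$, the function $L:=\ell/t^2$ is strictly decreasing and $R:=r/(1-t)^2$ is strictly increasing.

For $\xi\in(0,1)$, let $w_\xi$ be the gap when the only constraint is $u(\xi)=\psi(\xi)$. On $[0,\xi]$ it differs from $w^0$ by a combination of $t^2$ and $t^3$. So the first formula in (3) holds there with $w=w_\xi$, and the second holds on $[\xi,1]$. Equivalently,

$$\Big(\frac{w_\xi}{t^2}\Big)''=\frac{\ell}{t^4}\ \text{ on }(0,\xi],\qquad \Big(\frac{w_\xi}{(1-t)^2}\Big)''=\frac{r}{(1-t)^4}\ \text{ on }[\xi,1). \tag{5}$$

The slope $\theta(\xi):=w_\xi'(\xi)$ and the curvature $M(\xi):=w_\xi''(\xi)$ therefore satisfy

$$\xi^2M-4\xi\theta=\ell,\qquad(1-\xi)^2M+4(1-\xi)\theta=r, \tag{6}$$

which gives

$$\theta(\xi)=\tfrac14\,\xi(1-\xi)\,\big(R(\xi)-L(\xi)\big). \tag{7}$$

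**Lemma 3.1** *Data in $\mathcal D$ have a regular point contact at $\xi^*$ if and only if*

$$\beta<\xi^*<\alpha,\qquad\theta(\xi^*)=0,\qquad\theta'(\xi^*)>L(\xi^*).$$

*In this case the following statements hold.*

*(i) $L(\xi^*)=R(\xi^*)=\kappa$, $\ \theta'(\xi^*)=(1+\Lambda)\kappa$, and $w^0(\xi^*)<0$.*

*(ii) For $\xi\in W$, the slope $\theta(\xi)$ has the sign of $\xi-\xi^*$.*

*(iii) For $\xi\in W$ with $\xi>\xi^*$, there is $\zeta(\xi)\in(0,\xi)$ such that $w_\xi>0$ on $(0,\zeta(\xi))$ and $w_\xi<0$ on $(\zeta(\xi),\xi)$. The mirror image defines $\zeta(\xi)\in(\xi,1)$ for $\xi<\xi^*$.*

*Proof.* Let $\theta(\xi)=0$. Then $L=R=M$ at $\xi$, and differentiating (3) gives

$$L'(\xi)=w_\xi'''(\xi-)-\frac{4M}{\xi},\qquad R'(\xi)=w_\xi'''(\xi+)+\frac{4M}{1-\xi}.$$

So $\theta'(\xi)=M+\frac14\xi(1-\xi)P_\xi$, where $P_\xi$ is the jump of $w_\xi'''$. At a regular point contact we have $w^*=w_{\xi^*}$. This proves necessity and the identities in (i). If $G$ denotes the Green function of the beam, then $w^0(\xi^*)=-P\,G(\xi^*,\xi^*)<0$.

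For $\xi\in W$, the two quotients in (5) are strictly convex, vanish at $\xi$, and tend to $+\infty$ at $0$ and $1$ respectively. If $\theta(\xi)=0$, it follows that $w_\xi>0$ away from $\xi$. If also $P_\xi>0$, then $w_\xi$ satisfies the optimality conditions of (P). This proves sufficiency. Statement (ii) follows from (7), and (iii) follows from (ii) and the same convexity. ∎

By this lemma, the data with a regular point contact form an open subset of $\mathcal D$, on which $\xi^*$ and $\Lambda$ are continuous. For such data put $\zeta(\xi^*):=\xi^*$, let $\Pi$ be the projection onto $[\beta,\alpha]$, and define

$$\Phi:W\to W,\qquad \Phi(\xi):=\Pi\Big(\frac{\xi+\zeta(\xi)}2\Big).$$

The strict signs in (iii), and the positivity of $w^*$ away from $\xi^*$, show that $\zeta$ and $\Phi$ are jointly continuous in $\xi$ and the data.

### 3.2 Intervals as Active Sets

The identities (3) and (4) have exact discrete counterparts. Let $\psi_h':=(\psi_1-\psi_{-1})/(2h)$. By (2) and the boundary conditions at $0$, every gap has the form

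$$w_j=\psi(0)+\psi_h't_j+c\,t_j^2+c'(t_j^3-h^2t_j)+\frac h6\sum_{k\in N,\ k<j}(s_k-p_k)\big((t_j-t_k)^3-h^2(t_j-t_k)\big) \tag{8}$$

with two numbers $c,c'$. For $i\in N$ we define

$$\mathcal L_i(w):=(i^2+2)\,\delta^2w_i-\Big(2i+\frac1i\Big)(w_{i+1}-w_{i-1})+6w_i .$$

For $i\ge1$ let $z_i:=t_i-h^2/t_i$. This sequence increases from $z_1=0$. The functional $\mathcal L_i$ maps the sequences $1,\ t_j,\ t_j^2,\ t_j^3-h^2t_j$ to $6,\ 2z_i,\ 0,\ 0$. Applying it to (8) gives

$$\mathcal L_i(w)=\ell_i+h\sum_{k<i}s_kt_k^2(z_i-z_k),\qquad \ell_i:=6\psi(0)+2\psi_h'z_i-h\sum_{k<i}p_kt_k^2(z_i-z_k). \tag{9}$$

For $i\ge2$, the three-term functional $\mathcal L_i$ annihilates $t_j^2$ and $t_j^2z_j$, and its coefficient of $w_{i-1}$ is positive. So it is a positive multiple of the second divided difference of $w_j/t_j^2$ at $z_{i-1},z_i,z_{i+1}$.

The numbers $\ell_i$ are concave as a function of $z_i$, and $\ell_1>0$. Hence $\{i\in N:\ell_i\ge0\}=[1:a_h]$ for some $a_h$. The mirror image gives numbers $r_i$ with $\{i\in N:r_i\ge0\}=[b_h:n]$. Comparing (9) with (4), we see that $ha_h\to\alpha$ and $hb_h\to\beta$. We call an interval $[a:b]$ *admissible* if $a\le a_h$ and $b\ge b_h$.

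**Lemma 3.2** *Let $A=[a:b]$ be admissible.*

*(i) If $a=b$, then $\{j\in N:w_j<0\}$ is empty or an interval adjacent to $a$.*

*(ii) If $a<b$, then $w\ge0$ on $N$.*

*(iii) If $b\ge a+2$, then*

$$A^+=[\min(a+1,a_h):\max(b-1,b_h)],$$

*and the algorithm stops at $A$ if and only if $\ell_{a+1}\le0$ and $r_{b-1}\le0$.*

*Proof.* Since $s_k=0$ for $k<a$, we have $\mathcal L_j(w)=\ell_j\ge0$ for $j\le a$. So $w_j/t_j^2$ is convex in $z_j$ for $1\le j\le a+1$, and it vanishes at $j=a$. The nodes to the left of $a$ with $w_j<0$, if any, therefore form an interval ending at $a-1$. There are none if $w_{a+1}\le0$. Together with the mirror image this proves (i) and (ii).

Let $b\ge a+2$. For $a<i<b$, formula (2) gives $s_i=p_i+h^{-4}(w_{i-2}+w_{i+2})>0$. Moreover

$$0=\mathcal L_{a+1}(w)=\ell_{a+1}+hs_at_a^2(z_{a+1}-z_a),$$

so $s_a$ has the sign of $-\ell_{a+1}$. Likewise $s_b$ has the sign of $-r_{b-1}$. ∎

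### 3.3 From One Active Node to the Next

For the gap $w$ belonging to $A=\{i\}$ we put

$$\theta_i:=\frac{w_{i+1}-w_{i-1}}{2h},\qquad M_i:=\frac{\delta^2w_i}{h^2},\qquad\text{so that}\qquad w_{i\pm1}=h\Big(\pm\theta_i+\frac h2M_i\Big).$$

We say that $i$ has *type* $+$ if $w_{i-1}<0$, and *type* $-$ if $w_{i+1}<0$.

**Lemma 3.3** *Uniformly for $t_i$ in a compact subset of $(0,1)$,*

$$\theta_i=\theta(t_i)+O(h),\qquad\frac{\theta_{i+1}-\theta_i}{h}=\theta'(t_i)+O(h),$$

*and the gap belonging to $\{i\}$ satisfies*

$$w_j=w_{t_i}(t_j)+O(h),\qquad h^{-2}\delta^2w_j=w_{t_i}''(t_j)+O(h)\qquad(j\in N).$$

*The gap belonging to $\emptyset$ converges uniformly to $w^0$.*

*Proof.* Formula (9) gives

$$(t_i^2+2h^2)M_i-(4t_i+2h^2/t_i)\,\theta_i=\ell_i.$$

Together with its mirror image this is a regular linear system. Its coefficients are smooth in $(t_i,h)$ and reduce to those of (6) at $h=0$. On compact subsets of $(0,1)$, the numbers $\ell_i,r_i$ and their first difference quotients approximate $\ell,r,\ell',r'$ to order $h$. This proves the first two estimates.

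For $j\le i+1$ the multipliers do not contribute to (8). The remaining sum and its first two difference quotients are Riemann sums with error $O(h)$. The numbers $c,c'$ are determined by $w_i=0$ and by $\theta_i$, through a system with determinant $t_i^4+2h^2t_i^2$. This proves the other two estimates for $j\le i$, and the mirror image covers $j\ge i$. For $A=\emptyset$ the same argument applies, with $c,c'$ determined by the boundary conditions at $1$. ∎

From now until the end of Theorem 3.8, the data have a regular point contact and $h$ is sufficiently small. Near $\xi^*$ the sequence $\theta_i$ is increasing, and its piecewise linear interpolant has a zero $\xi_h=\xi^*+O(h)$. We measure the misplacement of a node by

$$e_i:=(t_i-\xi_h)/h.$$

Consider nodes with $b_h-1\le i\le a_h+1$ and with $t_i$ in a fixed compact subset of $(0,1)$. Away from $\xi^*$, the slope $\theta_i$ is bounded away from zero and has the sign of $e_i$. Near $\xi^*$ it also has the sign of $e_i$, and $M_i>0$. So for these nodes, type $+$ implies $e_i>0$ and type $-$ implies $e_i<0$.

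**Lemma 3.4** *Let $[a:b]$ be admissible, with $h(a+b)/2$ in a fixed compact subset of $(0,1)$. Let $m$ be the projection of $(a+b)/2$ onto $[b_h,a_h]$. Starting from $[a:b]$, the active set loses one or two nodes per iteration, and gains none, until one of the following occurs:*

- *the algorithm stops at a pair $\{j,j+1\}$ with $e_j<0<e_{j+1}$, or*
- *it reaches an admissible singleton.*

*The final nodes are within distance $1$ of $m$, and within distance $1/2$ if $[a:b]\subseteq[b_h:a_h]$.*

*Proof.* For some $\eta>0$ we have $\ell_j>0$ when $t_j\le\xi^*+\eta$, and $r_j>0$ when $t_j\ge\xi^*-\eta$. By Lemma 3.2, an admissible interval with at least three nodes is therefore not optimal, and at least one of its ends moves inwards. If both move, the midpoint is unchanged. If only the right end moves, then $a=a_h$, and $m=a_h$ before and after the step. The other case is the mirror image. So we arrive at an admissible singleton or pair at the stated position.

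At a pair $\{j,j+1\}$ the gap is nonnegative, and by Lemma 2.1

$$s_j>0\iff j+1\text{ has type }+,\qquad s_{j+1}>0\iff j\text{ has type }-. \tag{10}$$

More precisely, $s_j$ has the sign of $\theta_{j+1}-hM_{j+1}/2$, and $s_{j+1}$ has the sign of $-\theta_j-hM_j/2$.

Suppose that both multipliers are nonnegative, or that both are nonpositive. Since $\theta_{j+1}-\theta_j=O(h)$, this forces $\theta_j=O(h)$, and hence $t_j=\xi^*+o(1)$. If both are nonnegative, we get $\theta_j<0<\theta_{j+1}$, which is the first alternative. If both are nonpositive, we get

$$(1+\Lambda)\kappa+o(1)=\frac{\theta_{j+1}-\theta_j}{h}\le\frac{M_j+M_{j+1}}2=\kappa+o(1),$$

which is impossible because $\Lambda>0$.

In the remaining case exactly one node stays active. If it is $j$, then $e_{j+1}>0$ by (10). Hence $j\ge b_h$, and $\{j\}$ is admissible. The other case is the mirror image. ∎

Let $\{i\}$ be admissible and of type $+$, and let $k\ge1$ be the number of violated nodes. The next active set is $[i-k:i]$ or $[i-k:i-1]$. It is admissible because $e_i>0$, so Lemma 3.4 applies. We call the resulting sequence of iterations a *sweep*. If it ends in a singleton, we denote this singleton by $\{i^+\}$. Sweeps from nodes of type $-$ are defined in the same way.

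**Lemma 3.5** *(i) Let $\{i\}$ be admissible, with $t_i\to\xi\in W$ along a sequence $h\to0$. Assume that $\xi\ne\xi^*$ and $\Phi(\xi)\ne\xi^*$. Then for small $h$ the node $i$ starts a sweep that ends in a singleton, and $t_{i^+}\to\Phi(\xi)$. The sweep takes at least $(|\xi-\zeta(\xi)|-o(1))/(2h)$ iterations.*

*(ii) Let $0<\varepsilon<\Lambda$. There is $\eta>0$ such that the following holds for small $h$. If $|t_i-\xi^*|\le\eta$ and $e_i\ge0$, then for $A=\{i\}$ we have $s_i>0$, and the number $k$ of violated nodes satisfies*

$$2(1+\Lambda-\varepsilon)e_i-1\ \le\ k\ \le\ 2(1+\Lambda+\varepsilon)e_i. \tag{11}$$

*If $k=0$ the algorithm stops. Otherwise $A^+=[i-k:i]\subseteq[b_h:a_h]$.*

*Proof.* By Lemmas 3.1(iii), 3.2(i) and 3.3, the ends of the violated interval converge to $\xi$ and $\zeta(\xi)$. So (i) follows from Lemma 3.4.

In (ii), the inequality $s_i>0$ follows from $w^0(\xi^*)<0$ and Lemma 2.1. Since $\theta_i\ge0$ and $M_i>0$, no node to the right of $i$ is violated. Summing second differences gives, for $j\ge1$,

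$$w_{i-j}=-jh\theta_i+\frac j2\,\delta^2w_i+\sum_{q=1}^{j-1}(j-q)\,\delta^2w_{i-q}.$$

The weights of the second differences add up to $j^2/2$. By Lemma 3.3, in a small neighbourhood of $\xi^*$ the second differences are $h^2\kappa$, and $\theta_i$ is $(1+\Lambda)\kappa he_i$, up to arbitrarily small relative errors. So there is $\eta'>0$ with the following property. If $|t_i-\xi^*|\le\eta'$ and $jh\le\eta'$, then $i-j$ and $i$ lie in $[b_h:a_h]$, and $w_{i-j}$ has the sign of $j-2\gamma e_i$ for some $\gamma$ with $|\gamma-1-\Lambda|\le\varepsilon$.

Choose $\eta$ with $2(1+2\Lambda)\eta<\eta'$. Then the first $j\ge1$ with $w_{i-j}\ge0$ lies in this range, and it equals $k+1$. The signs at $j=k$ and $j=k+1$ give (11). ∎

### 3.4 A Trapping Interval

For $\Lambda>1$, estimate (11) shows that the contact point repels. To exclude termination, we must also show that the iteration cannot come back. Let

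$$\rho:=\tfrac13\,\xi^*(1-\xi^*),\qquad K:=[\xi^*-\rho,\ \xi^*+\rho].$$

**Proposition 3.6** *Let $\Lambda>1$ and $\xi\in W\cap K$ with $\xi\ne\xi^*$. Then $\Phi(\xi)$ lies in the interior of $K$, and strictly on the other side of $\xi^*$. Moreover, every orbit of $\Phi$ enters $K$.*

*Proof.* We write $t=\xi^*+\xi^*(1-\xi^*)\sigma$, so that $K$ becomes $|\sigma|\le1/3$. As functions of $\sigma$, let

$$X:=\frac t{\xi^*}=1+(1-\xi^*)\sigma,\qquad Y:=\frac{1-t}{1-\xi^*}=1-\xi^*\sigma,\qquad\hat\ell:=\frac{\ell}{\ell(\xi^*)},\qquad\hat r:=\frac r{r(\xi^*)}.$$

By (7), we have $\theta=\xi^*(1-\xi^*)\kappa\,\hat\theta$, where

$$\hat\theta=\frac14\Big(\hat r\,\frac XY-\hat\ell\,\frac YX\Big).$$

From $\hat\theta'(0)=1+\Lambda$ we get $\hat r'(0)-\hat\ell'(0)=2+4\Lambda>6$. The second derivative of $\hat r-\hat\ell$ is a positive multiple of $p\,(X^2-Y^2)$, which is nonnegative for $\sigma\ge0$. Hence

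$$\hat r(\sigma)-\hat\ell(\sigma)>6\sigma\qquad\text{for }0<\sigma\le1. \tag{12}$$

*Step 1: the map changes sides.* Let $\xi\in W$ have coordinate $d\in(0,1/3]$, so that $\hat\ell(d)\ge0$. To prove $\Phi(\xi)<\xi^*$ it suffices to show that $w_\xi<0$ at $\sigma=-d$. By (5) this means

$$\int_{-d}^d(\sigma+d)\,\hat\ell\,X^{-4}\,d\sigma<\frac{2d\,\hat\theta(d)}{X(d)^2}. \tag{13}$$

Put $z:=(1-\xi^*)d\le1/3$. At $\sigma=d$ we have $X\ge1\ge Y>0$, so (12) gives $\hat\theta(d)>\frac32d(1+z)$. The right side of (13) therefore exceeds $3d^2/(1+z)$.

For $\sigma\ge0$ we have $\hat\ell\le X$, because $\ell/t$ decreases. For $\sigma\le0$, concavity and $\hat\ell(d)\ge0$ give $\hat\ell\le1-\sigma/d$. So the left side of (13) is at most

$$d^2\int_0^1\Big(\frac{1+v}{(1+zv)^3}+\frac{1-v^2}{(1-zv)^4}\Big)dv=\frac{d^2}{1+z}\Big(\frac{3+z}{2(1+z)}+\frac{(1+z)(2-z)}{3(1-z)^2}\Big).$$

The last bracket is convex in $z$. It equals $13/6$ at $z=0$ and $35/12$ at $z=1/3$, so it is smaller than $3$. This proves (13).

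*Step 2: the map stays in $K$.* Let $\xi\in W$ have coordinate $-d$ with $d\in(0,1/3]$. We show that $\Phi(\xi)<\xi^*+\rho$. This is clear if $\alpha<\xi^*+\rho$, so we may assume $\hat\ell(1/3)\ge0$. It suffices to show that $w_\xi>0$ at $\sigma=T:=2/3+d$. Write $X_0:=X(-d)$ and $Y_0:=Y(-d)\ge1$. By (5) we need

$$I:=\int_{-d}^T(T-\sigma)\,\hat r\,Y^{-4}\,d\sigma>-\frac{(T+d)\,\hat\theta(-d)}{Y_0^2}.$$

Concavity gives $\hat\ell(-d)\le1+3d$. Since $\hat r(-d)\ge0$, we obtain $-\hat\theta(-d)\le(1+3d)Y_0/(4X_0)$. So it is enough to prove

$$6X_0Y_0\,I>(1+3d)^2. \tag{14}$$

We bound the integrand on three intervals.

- On $[-d,0]$, concavity gives $\hat r\ge1+\sigma/d$, and $Y\le Y_0$.
- On $[0,1/3]$, concavity gives $\hat\ell\ge1-3\sigma$, so $\hat r\ge1+3\sigma$ by (12). Also $Y\le1$.
- On $[1/3,T]$ we have $\hat rY^{-4}\ge\hat r/Y\ge2$, because $\hat r/Y$ increases.

Integrating these bounds gives $I\ge Y_0^{-4}I_-+I_+$, where

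$$I_-=\frac d3+\frac{2d^2}3,\qquad I_+=\frac{19}{54}+\frac{7d}6+d^2.$$

Now $X_0=Y_0-d\ge\frac23Y_0$ and $I_+\ge I_-$. Therefore

$$6X_0Y_0I\ \ge\ 4\big(Y_0^{-2}I_-+Y_0^2I_+\big)\ \ge\ 4(I_-+I_+)=\frac{38}{27}+6d+\frac{20}3d^2.$$

This exceeds $(1+3d)^2$ by $\frac{11}{27}-\frac73d^2>0$, which proves (14). Steps 1 and 2 and their mirror images give the first assertion.

*Step 3: every orbit enters $K$.* We have $\hat r'(0)>3$ or $\hat\ell'(0)<-3$, and by symmetry we may assume the former. Then $\hat r(-1/3)<0$, so $W\setminus K$ lies to the right of $K$. For $\xi\in W$ with $\xi>\xi^*$ we have $\Phi(\xi)<\xi$. An orbit avoiding $K$ would decrease to a fixed point of $\Phi$ to the right of $\xi^*$, and there is none. ∎

### 3.5 Termination and Cycling

We measure the error of an iterate by $\operatorname{err}(u):=\max_{i\in N}|u_i-u^*(t_i)|$.

**Theorem 3.7** *Let $(f,\psi)\in\mathcal D$ have a regular point contact with $\Lambda\ne1$. There are $\eta,c,C,h_0>0$ such that the following holds for all $h\le h_0$. Let the algorithm start from an interval $A=[a:b]$ with $D:=\max_{i\in A}|t_i-\xi^*|\le\eta$.*

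*(a) If $\Lambda<1$, it stops after at most $C(1+D/h)$ iterations.*

*(b) If $\Lambda>1$ and $|(t_a+t_b)/2-\xi^*|\ge Ch$, it never stops. It enters a cycle of length at least $c/h$, and $\operatorname{err}(u)\ge c$ for every iterate on this cycle.*

*Proof.* Consider a sweep from a node $i$ of type $+$ in the neighbourhood given by Lemma 3.5(ii). By (11) and Lemma 3.4, each of its final nodes $j$ satisfies

$$e_j\le e_i-\frac k2+\frac12\le1-(\Lambda-\varepsilon)e_i. \tag{15}$$

(a) Choose $\varepsilon<\Lambda$ with $\Lambda+\varepsilon<1$, and take for $\eta$ half the radius from Lemma 3.5(ii). By Lemma 3.4, after $O(1+D/h)$ iterations the algorithm has stopped or has reached a singleton $\{i\}$ with $i\in A$. Then $|e_i|=O(1+D/h)$. If $i$ has neither type, the algorithm stops.

Let $i$ have type $+$. Then (11) gives $1\le k\le4e_i$, so $e_i\ge1/4$, and the sweep takes at most $k+1\le8e_i$ iterations. Suppose that it ends in a node $i^+$ which again has a type.

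First let $i^+$ have type $+$. We have $i^+\le i-1$. This is clear for $k\ge2$, and follows from (10) for $k=1$. With (15) we get

$$0<e_{i^+}\le\min(e_i-1,\,1)\le e_i/2.$$

Now let $i^+$ have type $-$. If $k$ is odd, then $i^+$ is not the left node of the last pair, since by (10) the right node would have stayed active too. So $i^+\ge i-k/2$ for either parity of $k$, and (11) gives

$$0>e_{i^+}\ge-(\Lambda+\varepsilon)e_i.$$

The mirror image treats sweeps from nodes of type $-$. Thus, as long as the algorithm continues, each sweep reduces $|e_i|$ at least by the factor $\max(1/2,\Lambda+\varepsilon)<1$, while $|e_i|\ge1/4$. So the algorithm stops, and summing a geometric series gives the bound.

(b) Fix any $C_0>1/(\Lambda-1)$. Choose $\varepsilon>0$ such that $\gamma:=(\Lambda-\varepsilon-1)C_0-1>0$. Take $\eta$ as in Lemma 3.5(ii), and so small that the sweeps considered there stay in $K$. Let

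$$T_h:=\{i\in[b_h:a_h]:\ t_i\in K,\ |e_i|\ge C_0\}.$$

We claim that there is $c_1>0$ such that, for small $h$, every $i\in T_h$ starts a sweep that ends in a node $i^+\in T_h$ with

$$|e_{i^+}|\ge\min\big(|e_i|+\gamma,\ c_1/h\big). \tag{16}$$

Suppose first that $|t_i-\xi^*|\le\eta$, say with $e_i\ge C_0$. Then $k\ge1$ by (11), and (15) gives $e_j\le-e_i-\gamma$ for each final node $j$. So the first alternative of Lemma 3.4 does not occur, and the claim holds.

For the other nodes we use Proposition 3.6. It shows that $\Phi$ maps the compact set $\{\xi\in W\cap K:|\xi-\xi^*|\ge\eta\}$ into a compact subset of $\operatorname{int}K\setminus\{\xi^*\}$. Let $2c_1$ be the distance of this subset from $\xi^*$. If the claim failed along a sequence $h\to0$, a convergent subsequence of the points $t_i$ would contradict Lemma 3.5(i). The claim is proved.

Since $\xi_h=\xi^*+O(h)$, Lemma 3.4 shows that the starting interval leads to a node of $T_h$ if $C$ is large. So the algorithm never stops, and it enters a cycle. By (16), all singletons on this cycle satisfy $h|e_i|\ge c_1$. Lemma 3.5(i) and compactness show that each of their sweeps takes at least $c/h$ iterations. Finally, every active set on the cycle contains the node $j$ of one of these singletons. There $u_j=\psi(t_j)$, and so $\operatorname{err}(u)\ge w^*(t_j)\ge c$. ∎

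We turn to the standard starting sets. The function $w^0/t^2$ is strictly convex on $(0,\xi^*]$, and $w^0(\xi^*)<0$. With the mirror image, this shows that $w^0$ has exactly two zeros $\zeta_-<\xi^*<\zeta_+$ and is negative exactly between them. Define

$$\xi_0:=\Pi\big(\tfrac12\big)\ \text{ for the start }N,\qquad \xi_0:=\Pi\big(\tfrac12(\zeta_-+\zeta_+)\big)\ \text{ for the start }\emptyset,$$

and let $\xi_{k+1}:=\Phi(\xi_k)$. We use the condition

$$\text{(G)}\qquad\xi_k\ne\xi^*\quad\text{for all }k\ge0.$$

**Theorem 3.8** *Let $\mathcal D_1$ be the open set of data in $\mathcal D$ that have a regular point contact with $\Lambda>1$. Let the algorithm start from $N$ or from $\emptyset$.*

*(a) If the data lie in $\mathcal D_1$ and (G) holds, there are $c,h_0>0$ such that for every $h\le h_0$ the algorithm enters a cycle of length at least $c/h$. Every iterate of the run satisfies $\operatorname{err}(u)\ge c$.*

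*(b) For data in $\mathcal D_1$, condition (G) holds whenever $0<|\xi_0-\xi^*|\le\rho$. It holds for both starts on an open and dense subset of $\mathcal D_1$.*

*Proof.* By Proposition 3.6, (G) holds if $\xi_0\in K\setminus\{\xi^*\}$. Since $\xi^*$ is a fixed point, the same proposition shows that (G) is equivalent to

$$\xi_k\in\operatorname{int}K\setminus\{\xi^*\}\quad\text{for some }k. \tag{17}$$

(a) The interval $N$ is admissible. For the start $\emptyset$, the gap is negative near $\xi^*$ by Lemma 3.3. The convexity used in Lemma 3.2 then shows that $A^+$ is an admissible interval, and its ends converge to $\zeta_\pm$. In both cases Lemma 3.4 leads to a singleton whose position converges to $\xi_0$.

Applying Lemma 3.5(i) $k$ times, with $k$ from (17), we reach a node of $T_h$ whose position converges to $\xi_k$. From there the proof of Theorem 3.7(b) applies. By (16), all singletons of the run keep a fixed distance from $\xi^*$. This gives the error bound for all nonempty active sets. For the empty set it follows from $w^0(\xi^*)<0$.

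(b) Condition (17) is open in the data. To prove density, fix one of the two starts and let $k$ be the first index with $\xi_k=\xi^*$. Take a smooth function $\chi$ with $\chi(\xi^*)=0$ and $\chi'(\xi^*)=1$. Choose its support inside $(\beta,\alpha)\cap(\zeta_-,\zeta_+)$, and so small that it avoids those of the points $\xi_j,\ \zeta(\xi_j)$ with $j<k$ that differ from $\xi^*$.

Replace $\psi$ by $\psi+\varepsilon\chi$, with $\varepsilon\neq0$ small. The data remain in $\mathcal D_1$, and $\alpha,\beta,\zeta_\pm$ do not change. For $j\le k$, the gap $w_{\xi_j}$ becomes $w_{\xi_j}+\varepsilon\chi$. For $j<k$ it keeps its slope at $\xi_j$ and still vanishes at $\zeta(\xi_j)$. By Lemma 3.1(iii), the points $\xi_0,\dots,\xi_k$ are therefore unchanged.

The new slope at $\xi_k$ is $\varepsilon$. So $\xi_k$ is close to the new contact point but different from it, and (17) holds. Thus each start gives an open and dense set, and we take their intersection. ∎

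**Remark 3.9**

1. For $\Lambda<1$, a starting interval within $O(h)$ of $\xi^*$ leads to termination in a bounded number of iterations. This is the behaviour that the multilevel strategy of [11] aims at.
2. For $\Lambda>3$ we may take $C_0=1/2$ in the proof of Theorem 3.7(b). On every fine mesh, the algorithm then cycles when started from at least one of the two nodes enclosing $\xi_h$. An initial guess that is accurate to one mesh width is not sufficient.
3. If $\alpha<\beta$, Lemma 3.2 shows that for small $h$ the algorithm started from $N$ stops within $n$ iterations, at the latest at $[a_h:b_h]$.

## 4 Examples

### 4.1 A Uniform Load

Let $f$ be constant and $\psi(t)=1+\varepsilon(t-\frac12)$. For $\varepsilon=0$, formula (4) gives $\ell(t)=r(1-t)=6-ft^4/12$. By Lemma 3.1 there is a regular point contact at $\xi^*=1/2$ exactly for $384<f<1152$, with

$$\kappa=24-\frac f{48},\qquad P=\frac{f-384}2,\qquad\Lambda=\frac{3(f-384)}{2(1152-f)}.$$

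So $\Lambda>1$ exactly for $691.2<f<1152$, which is three fifths of this range.

For general $\varepsilon$ we find $R(\frac12)-L(\frac12)=16\varepsilon$. A small tilt $\varepsilon\ne0$ therefore moves the contact point slightly away from $\xi_0=1/2$. Theorem 3.8 gives the following result.

**Corollary 4.1** *For every constant load $f\in(691.2,\,1152)$ and every sufficiently small $\varepsilon\ne0$, the algorithm started from $N$ cycles on all sufficiently fine meshes. The same holds for all data in a $C^1\times C^5$ neighbourhood of these data.*

### 4.2 Arbitrary Load Profiles

Every positive load profile passes through the unstable regime as its intensity grows.

**Corollary 4.2** *Let $\psi$ be a positive constant, and let $f\in C^1[0,1]$ be positive. There are $\gamma_1>0$ and $\bar\xi\in(0,1)$ such that $(\gamma f,\psi)\in\mathcal D_1$ for all $\gamma<\gamma_1$ close to $\gamma_1$, with $\xi^*\to\bar\xi$ and $\Lambda\to\infty$ as $\gamma\uparrow\gamma_1$. If $\bar\xi\ne1/2$, then for all $\gamma<\gamma_1$ close to $\gamma_1$ the algorithm started from $N$ cycles on all sufficiently fine meshes.*

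*Proof.* By (4), the difference $\alpha-\beta$ is continuous in $\gamma$. It equals $1$ for small $\gamma$ and tends to $-1$ as $\gamma\to\infty$. Let $\gamma_1$ be its first zero, and let $\bar\xi\in(0,1)$ be the common value of $\alpha$ and $\beta$ there. For $\gamma=\gamma_1$, the functions $\ell$ and $r$ vanish at $\bar\xi$, and $\ell'(\bar\xi)<0<r'(\bar\xi)$.

For slightly smaller $\gamma$ we have $0<\beta<\alpha<1$ and $\theta(\beta)<0<\theta(\alpha)$. At the zero of $\theta$ in between, $L$ tends to $0$ and $\theta'$ tends to a positive limit as $\gamma\uparrow\gamma_1$. Lemma 3.1 gives a regular point contact with $\Lambda\to\infty$. If $\bar\xi\ne1/2$, then eventually $\xi_0\in\{\alpha,\beta\}\subset K\setminus\{\xi^*\}$, and Theorem 3.8 applies. ∎

### 4.3 The Plate

On grid functions that depend on only one variable, the 13-point stencil for $\Delta^2$ reduces to $h^{-4}\delta^4$. So Theorem 3.8 and its corollaries also apply to a plate that is clamped along two opposite edges and periodic in the other direction, with data that are constant in that direction.

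For the fully clamped square $\Omega=(0,1)^2$ of [11] we use a different mechanism. Let $Q$ be the 13-point matrix, with the normal derivative treated by reflection as in Section 2, and let $f=0$. Three *point obstacles* are given by distinct positions $y_1,y_2,y_3\in\Omega$ and heights $c_1,c_2,c_3$. The upper bound equals $c_j$ at a node nearest to $y_j$, and a constant $B$ at all other nodes.

Let $G$ be the Green function of $\Delta^2$ in $H^2_0(\Omega)$. We use the result of Coffman and Duffin [3], see also [6, Section 1.2], that $G$ takes negative values on the square. The cycle constructed below has the same form as the three-cycles in [1, 4].

**Theorem 4.3** *There is a nonempty open set of positions and heights with the following property. For all sufficiently large $B$ and all sufficiently fine meshes, the algorithm runs through the cycle*

$$\emptyset\to\{1,2\}\to\{2,3\}\to\emptyset,$$

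*where $j$ denotes the node assigned to $y_j$.*

*Proof. Step 1: choice of the points.* Equip $H_0^2(\Omega)$ with the norm $\|\Delta v\|_{L^2}$, and let $n_y$ be the unit vector $G(\cdot,y)/G(y,y)^{1/2}$. Since $H_0^2(\Omega)\subset C^{0,3/4}(\bar\Omega)$, the map $y\mapsto n_y$ is locally Hölder continuous with exponent $3/4$.

Choose $y_3$ and $y'$ with $G(y',y_3)<0$. Put $g(y):=\langle n_y,n_{y_3}\rangle$ and $2\gamma:=-g(y')>0$. The segment from $y_3$ to $y'$ has a final piece on which $g\le-\gamma$ and which starts with the value $-\gamma$. Divide this piece into $k$ equal parts. Two consecutive division points $y_1,y_2$ satisfy $g(y_1)-g(y_2)\ge\gamma/k$. Set

$$\mu:=\langle n_{y_1},n_{y_2}\rangle,\qquad\nu:=-g(y_2)\in[\gamma,1],\qquad S:=g(y_1)+\mu\nu.$$

Then $0<1-\mu=O(k^{-3/2})$ and $S=g(y_1)-g(y_2)-(1-\mu)\nu$. Hence $S\ge\gamma/k-O(k^{-3/2})$ and $S\to0$. We fix $k$ so large that $\mu>0$ and

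$$\frac{4(1-\mu^2)}{\mu\nu}<S<\frac{\mu\nu}4. \tag{18}$$

*Step 2: the cycle for the continuous plate.* Forces $\sigma_j$ at the three points produce the gaps $w_i=c_i+\sum_jG(y_i,y_j)\sigma_j$. A positive diagonal scaling changes no signs, so we may replace $G(y_i,y_j)$ by $\langle n_{y_i},n_{y_j}\rangle$. In the scaled variables we choose $c=(-\mu/2,\,-1,\,2/\nu-\nu)$.

For $A=\emptyset$ we have $w=c$, so $A^+=\{1,2\}$. For $A=\{1,2\}$, condition (18) gives

$$\sigma_1=-\frac{\mu}{2(1-\mu^2)}<0,\qquad\sigma_2=1-\mu\sigma_1>0,\qquad w_3=\frac{2(1-\nu^2)}\nu+S\sigma_1<0,$$

so $A^+=\{2,3\}$. For $A=\{2,3\}$ it gives

$$\sigma_2=-1,\qquad\sigma_3=-\frac2\nu,\qquad w_1=\frac\mu2-\frac{2S}\nu>0,$$

so $A^+=\emptyset$. All signs are strict, and they persist for nearby positions and heights.

*Step 3: passage to the grid.* Let $G_h:=h^{-2}Q^{-1}$. We show that its entries are uniformly bounded, and that its entries at the three nodes converge to $G(y_i,y_j)$. The strict signs of Step 2 then persist on fine meshes. The deflections on the cycle are uniformly bounded, so no other node becomes active if $B$ is large.

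Extend a grid function $v$ by zero to $h\mathbb Z^2$, and let $\Delta_h$ be the five-point Laplacian. Then

$$E_h(v):=h^2v^TQv\ \ge\ h^2\sum_{h\mathbb Z^2}(\Delta_hv)^2,$$

with equality if $v$ vanishes at the nodes next to the boundary. Let $\tilde v$ be the interpolant of $v$ whose Fourier transform is supported in $[-\pi/h,\pi/h]^2$. On this square the symbol of $-\Delta_h$ is at least $4|\omega|^2/\pi^2$. With the discrete Poincaré inequality we get $\|\tilde v\|_{H^2(\mathbb R^2)}^2\le CE_h(v)$. Hence $\max|v|^2\le CE_h(v)$, which bounds the entries of $G_h$.

For forces $\sigma$ at the three nodes $y_j^h$ we have

$$\sigma^TG_h\sigma=\max_v\Big(2\sum_j\sigma_jv(y_j^h)-E_h(v)\Big).$$

The analogous formula holds for $G$, with $\|\Delta v\|_{L^2}^2$ on $H_0^2(\Omega)$. Sampling functions in $C_c^\infty(\Omega)$ gives $\liminf\sigma^TG_h\sigma\ge\sigma^TG\sigma$.

Conversely, the maximizers have bounded energy. Along a subsequence their interpolants converge weakly in $H^2(\mathbb R^2)$ and locally uniformly. The limit $v$ vanishes outside $\Omega$, so it belongs to $H_0^2(\Omega)$. The symbol of $-\Delta_h$ converges locally uniformly to $|\omega|^2$, and therefore $\liminf E_h\ge\|\Delta v\|_{L^2}^2$. This gives $\limsup\sigma^TG_h\sigma\le\sigma^TG\sigma$, and polarization completes the proof. ∎

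## 5 Discussion

For second order obstacle problems with an M-matrix, the layer-by-layer release of the active set only slows the method down. For the beam it can prevent convergence. While two or more neighbouring nodes are active, they clamp the beam and decouple its two sides. Each end of the active interval then moves without information about the other. The contact force enters only when the interval has collapsed, and the resulting correction overshoots. The number $\Lambda$ measures this overshoot. Because the failure occurs on an open set of smooth data and on all fine meshes, neither refinement nor a small perturbation of the data removes it. Safeguards such as those in [4, 9, 10] are needed even for this model problem.

The results have the following limits. The threshold theorem concerns finite differences, a positive effective load and a single regular contact point. It does not cover $\Lambda=1$, and for $\Lambda<1$ it asserts only local termination. For the fully clamped square we have proved cycling for point obstacles. Whether a fixed smooth obstacle can cause cycling there on all fine meshes remains open.
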